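# The Fisher information for a scale parameter in noisy Gaussian time series: a bounded remainder and its limit in closed form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabel and Schmidt-Hieber showed that the Fisher information for the scale $\sigma^2$ of a weak Gaussian signal in differenced white noise agrees to first order with Whittle's integral. We prove that the difference between the two is bounded, uniformly in the sample size and the signal strength, and we find its limit. Signal and noise may have regularly varying spectral densities of any orders $-1<2\alpha<2\kappa$, and these need not be differentiable. In the stationary case, the limit passes continuously from $0$ to $-(\alpha+\kappa)/(4\sigma^4)$ as the number of Fourier frequencies at which the signal dominates increases. Boundary conditions on the noise contribute through a single integer. For fractional Brownian motion in white noise, the correction to Whittle's integral is $(2H-1)^2/(8(2H+1)\sigma^4)$.

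## 1. Introduction

Consider a signal $(X_i)$ and a noise $(Y_i)$, two independent centered Gaussian sequences whose laws are given. The data are
$$
Z_{i,n}=\sigma a_nX_i+Y_i,\qquad i=1,\dots,n,\tag{1.1}
$$
with a known amplitude $a_n>0$, typically $a_n=n^{-\beta}$. Write $I_n$ for the Fisher information for $\sigma^2$. If $f$ and $g$ are the spectral densities of signal and noise, Whittle's formula proposes to replace $I_n$ by
$$
W_n:=\frac{na_n^4}{2\pi}\int_0^\pi\frac{f^2(\lambda)}{h^2(\lambda)}\,d\lambda,\qquad h:=\sigma^2a_n^2f+g.\tag{1.2}
$$
This paper determines $I_n-W_n$ up to $o(1)$.

The leading example is fractional Brownian motion in white noise (fBM+WN),
$$
V_{i,n}=\sigma B^H_{i/n}+\tau\xi_i,\qquad i=1,\dots,n,\tag{1.3}
$$
whose increments have the form (1.1). For $H=1/2$ the covariance matrix can be diagonalized explicitly (Gloter and Jacod [8]). For other $H$ no such formula is available. Since $h$ degenerates as $n$ grows, results for a fixed spectral density do not apply either.

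Sabel and Schmidt-Hieber [11, Theorem 2] proved that $I_n\sim W_n$ in the following setting. The noise is a $K$th difference of white noise, the autocovariances of the signal decay like $k^{-2\alpha-1}$ and satisfy a monotonicity condition, and $K-\alpha>\max\{\beta,(4\alpha+1)\beta\}$. Further conditions are imposed when $K-\alpha\le1/4$.

Later work established local asymptotic normality for several parameters jointly; see Szymanski and Takabatake [13] and Chong and Mies [4]. The best error bound that we know follows from the trace approximation in [4, Theorem 2 and Remarks 1–3]. It is $O(n^\eta)$ for every $\eta>0$, in stationary models whose spectral densities are continuously differentiable off the origin and obey power bounds.

We replace these errors by $O(1)$, uniformly in $n$ and in $\sigma a_n\le1$, and we compute the constant term. In the setting of [11] with a stationary signal, and assuming only $K-\alpha>\beta$, the result reads
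$$
I_n=W_n+\frac{\alpha^2}{4(K-\alpha)\sigma^4}+o(1).\tag{1.4}
$$
In particular, the order $O(1)$ cannot be improved.

Two kinds of second-order results are related to ours. Chigansky and Kleptsyna [3] found the second term in the eigenvalue asymptotics of the continuous-time covariance operators of fBM and fractional noise. Their method uses the exact form of the kernels. Claeys, Its and Krasovsky [5] described the transition of Toeplitz determinants for a particular family of analytic symbols that develop a singularity. Our proofs use neither result. We write $I_n-W_n$ exactly in terms of Christoffel–Darboux kernels and bound these kernels by a scale-invariant function.

Section 2 states the results and Section 3 contains examples. All proofs are in the Appendix.

*Notation:* $\mathbf X,\mathbf Y,\mathbf Z$ are the $n$-vectors in (1.1). The spectral density belonging to autocovariances $(\gamma_k)$ is $f=\sum_k\gamma_ke^{ik\cdot}$, and $T_n(f)=(\gamma_{i-j})_{i,j\le n}$. The Frobenius norm is $\|\cdot\|_2$. We write $\lesssim$ for an inequality up to a constant and $\asymp$ for a two-sided one.

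## 2. Main results

Put $\theta:=\sigma^2a_n^2$, so that $h=\theta f+g$, and let $\phi:=\theta f/h$. The usual formula for the information in a Gaussian vector, together with (1.2), gives
$$
2\sigma^4I_n=\operatorname{tr}\big([\theta\operatorname{Cov}(\mathbf X)\operatorname{Cov}(\mathbf Z)^{-1}]^2\big),\qquad 2\sigma^4W_n=\frac n\pi\int_0^\pi\phi^2(\lambda)\,d\lambda.\tag{2.1}
$$
We regard $n\ge1$ and $\theta\in(0,1]$ as independent variables.

### 2.1. Stationary signal and noise

Let $f$ be a spectral density that is regularly varying at $0+$ with index $2\alpha>-1$ and bounded on every interval $[\delta,\pi]$. For small $\delta_0$, the function $f_*(\lambda):=f(\lambda\wedge\delta_0)$ is bounded above and away from zero on these intervals. We write $f\in\mathcal F_\alpha$ if, in addition,
$$
\int_\delta^{2\delta}|f(x+t)-f(x)|^2dx\le f_*^2(\delta)\,t\,\omega(t/\delta),\qquad 0<t\le\delta\le\pi/2,\tag{2.2}
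$$
for a nondecreasing $\omega:(0,1]\to[0,\infty)$ with $\int_0^1\omega(r)\,dr/r<\infty$.

Condition (2.2) asks for about half a derivative in $L^2$ on each dyadic band. It holds with $\omega(r)=Cr$ if $f$ is differentiable off the origin and $|f'(\lambda)|\lesssim f_*(\lambda)/\lambda$. It also follows from each of the three sets of conditions in [11, Theorem 2], by Lemma A.7.

**Assumption 1.** $f\in\mathcal F_\alpha$ and $g\in\mathcal F_\kappa$ with $-1/2<\alpha<\kappa$, and $g$ is bounded away from zero on every interval $[\delta,\pi]$.

The ratio $g/f$ is regularly varying with index $\nu:=2(\kappa-\alpha)>0$. It has an asymptotic inverse $\varepsilon=\varepsilon(\theta)$, which is regularly varying with index $1/\nu$ [1, Theorem 1.5.12]:
$$
\theta f(\varepsilon)\sim g(\varepsilon)\qquad\text{as }\theta\to0.
$$
The signal dominates the noise below the frequency $\varepsilon$, hence at about $n\varepsilon$ Fourier frequencies. For $a_n=n^{-\beta}$ we have $n\varepsilon=n^{1-\beta/(\kappa-\alpha)+o(1)}$.

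**Theorem 1.** *Let Assumption 1 hold, and let $\operatorname{Cov}(\mathbf X)=T_n(f)$ and $\operatorname{Cov}(\mathbf Y)=T_n(g)$.*

*(i) There is $C=C(f,g)$ such that*
$$
|I_n-W_n|\le C\sigma^{-4}\qquad\text{for all }n\ge1,\ \theta\in(0,1].
$$
*If the two covariance matrices are modified by matrices of total rank $r$ and $\operatorname{Cov}(\mathbf Z)$ remains invertible, the bound holds with $C+r/2$ in place of $C$.*

*(ii) There is a continuous function $\mathcal R:[0,\infty]\to\mathbb R$, depending only on $\alpha$ and $\kappa$, such that*
$$
\lim_{\theta\to0}\ \sup_{n\ge1}\big|\sigma^4(I_n-W_n)-\mathcal R(n\varepsilon)\big|=0.
$$
*Its values at the endpoints are*
$$
\mathcal R(0)=0,\qquad\mathcal R(\infty)=-\frac{\alpha+\kappa}4.
$$

The integrability condition on $\omega$ cannot be dropped from part (i).

**Proposition 1.** *Let $f=\mathbf 1_{[-1,1]}$, which satisfies (2.2) with $\omega\equiv1$, and let $g=|1-e^{i\lambda}|^2$. Then, in the stationary model, $\sigma^4(I_n-W_n)\to-\infty$ for every sufficiently small fixed $\theta$.*

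### 2.2. Boundary effects

Differenced data, such as the increments of (1.3), are stationary only up to boundary terms. These terms change the constant.

**Assumption 2.** For an integer $K\ge1$ and $\tau>0$,
$$
Y_i=\tau\sum_{l=0}^K(-1)^l\binom Kl\xi_{i-1+l}.
$$
Here $(\xi_0,\dots,\xi_{K-1})$, $(\xi_K,\dots,\xi_{n-1})$ and $(\xi_{n+K-1},\dots,\xi_n)$ are independent centered Gaussian vectors with covariance matrices $B_-$, $\mathrm{id}$ and $B_+$. The matrices $B_\pm$ do not depend on $n$ and may be singular. We put $g=\tau^2|1-e^{i\lambda}|^{2K}$.

Identify $\mathbb R^K$ with the polynomials $\sum_{j<K}c_jz^j$. Let $J(B)\subset\{0,\dots,K-1\}$ be the set of orders of vanishing at $z=1$ of the nonzero elements of $\ker B$. Define the *boundary index*
$$
m:=\sum_{j\in J(B_-)}(2j+1)+\sum_{j\in J(B_+)}(2j+1).
$$
Stationary noise has $m=0$. As in [11], let $(\Delta v)_i=v_i-v_{i-1}$ with $v_0=0$.

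**Theorem 2.** *Let $\operatorname{Cov}(\mathbf X)=T_n(f)$ with $f\in\mathcal F_\alpha$ and $|\alpha|<1/2$, and let Assumption 2 hold. If $\theta\to0$ and $n\varepsilon\to\infty$, then*
$$
\sigma^4(I_n-W_n)\to\frac{\alpha^2-K^2+m}{4(K-\alpha)}.
$$
*The noise covariances $\tau^2(\Delta\Delta^t)^K$ and $\tau^2(\Delta^t\Delta)^K$ are of this form, with $m=K^2$.*

In this setting $\sigma^4W_n\asymp n\varepsilon$. By Theorem 1(i), the condition $n\varepsilon\to\infty$ therefore says exactly that the information diverges. In the corollaries, $\sigma$ is fixed.

**Corollary 1.** *Let $a_n=n^{-\beta}$ with $\beta>0$, let $f\in\mathcal F_\alpha$ with $|\alpha|<1/2$, and let $\operatorname{Cov}(\mathbf Y)$ be $\tau^2(\Delta\Delta^t)^K$ or $\tau^2(\Delta^t\Delta)^K$ with $K\ge0$.*

*(i) If $\operatorname{Cov}(\mathbf X)=T_n(f)$ and $K-\alpha>\beta$, then (1.4) holds.*

*(ii) If $\sup_n\|\operatorname{Cov}(\mathbf X)-T_n(f)\|_2<\infty$ and $K-\alpha>\max\{\beta,(4\alpha+1)\beta\}$, then $I_n\sim W_n$.*

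Part (ii) covers the approximately stationary signals of [11]. It contains Theorem 2 of that paper, without the extra conditions for $K-\alpha\le1/4$.

**Corollary 2.** *In the model (1.3), for every $H\in(0,1)$,*
$$
I_n=W_n+\frac{(2H-1)^2}{8(2H+1)\sigma^4}+o(1).
$$
*Put $\nu=2H+1$, $b_H=\Gamma(2H+1)\sin(\pi H)$ and $\varepsilon=(b_H\sigma^2\tau^{-2}n^{-2H})^{1/\nu}$. If $H>1/4$, then*
$$
\sigma^4I_n=\frac{H\,n\varepsilon}{\nu^2\sin(\pi/\nu)}\Big(1+\frac{2(H+1)\zeta(\nu)}{H\nu(2\pi)^\nu}\,\varepsilon^\nu\Big)+\frac{(2H-1)^2}{8\nu}+o(1),
$$
*where $\zeta$ is the Riemann zeta function.*

We add three comments.

First, the value $\mathcal R(\infty)$ has a heuristic explanation, which is not used in the proofs. The $k$th Fourier coefficient of $\log h$ is about $-\kappa/k$ for $k<1/\varepsilon$ and about $-\alpha/k$ beyond. The strong Szegő sum for $\log\det T_n(h)$, cut off at $k=n$, is then about $\kappa^2\log(1/\varepsilon)+\alpha^2\log(n\varepsilon)$. Substituting $\varepsilon=\theta^{1/\nu}$ and applying $-\frac12\theta^2\partial_\theta^2$ gives $-(\alpha+\kappa)/4$.

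Second, Corollary 2 can be compared with continuous time. After simplification, [3, Theorem 2.1] says that the eigenvalues of the fBM covariance operator are $b_H\,(\pi(j-\frac12-s_H)+O(1/j))^{-2H-1}$, with $s_H=(2H-1)^2/(4(2H+1))$. This shift equals our limit of $2\sigma^4(I_n-W_n)$, as the Euler–Maclaurin formula would suggest.

Third, for $0<L<\infty$ the proof expresses $\mathcal R(L)$ through reproducing kernels of weighted Paley–Wiener spaces. We have no closed form for these intermediate values.

## 3. Examples

*Large measurement error:* Let the noise be white with variance $\tau^2$, let $f\in\mathcal F_{1/2-H}$ with $1/2<H<1$, and let $a_n=n^{-\beta}$. Theorem 1 shows a phase transition in the second-order term:
$$
\sigma^4(I_n-W_n)\to\begin{cases}(2H-1)/8,&0<\beta<H-1/2,\\ 0,&\beta>H-1/2.\end{cases}
$$
For $H<3/4$, dominated convergence gives $W_n\sim n^{1-4\beta}(2\tau^4)^{-1}\sum_k\gamma_k^2$. The same asymptotics therefore hold for $I_n$ for all $\beta<1/4$, while [11] requires $\beta<H-1/2$.

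*Integrated fractional Brownian motion:* Observe $\sigma\int_{i/n}^1B^H_s\,ds+\tau\xi_i$. Up to modifications of bounded rank, the second differences are stationary with $\kappa=2$, $\alpha=1/2-H$ and
$$
\frac{\theta f(\lambda)}{g(\lambda)}=\varepsilon^\nu\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-\nu},\qquad \nu=2H+3,\quad\varepsilon^\nu=b_H\sigma^2\tau^{-2}n^{-2H-2}.
$$
The terms with $k\ne0$ change $W_n$ by $O(n\varepsilon^\nu)=o(1)$. Hence, for all $H\in(0,1)$,
$$
\sigma^4I_n=\frac{(H+1)\,n\varepsilon}{\nu^2\sin(\pi/\nu)}+O(1).
$$
The leading term was obtained in [11] for $H<1/4$.

*Fractional noise:* Observe $\sigma B^H_{i/n}+\tau\widetilde B^{H'}_{i/n}$ for independent fBMs with $H>H'$. Here $n\varepsilon$ is constant, so $I_n-W_n$ converges. When $H-H'=1/4$,
$$
I_n=\frac{b_H^2}{2\pi\tau^4b_{H'}^2}\log n+O(1).
$$
An error bound $O(n^\eta)$ would not determine even the leading term.

## Appendix: Proofs

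### A.1. Notation and preliminary bounds

Let $\mu$ be normalized Lebesgue measure on the circle $[-\pi,\pi]$, let $\|\cdot\|$ be the $L^2(\mu)$ norm, and put $\nabla_t\psi=\psi(\cdot+t)-\psi$. Unless stated otherwise, constants do not depend on $n$ or $\theta$. We use the same $\omega$ for $f$ and $g$.

Potter's bounds [1, Theorem 1.5.6] give, for every $\eta>0$,
$$
(y/x)^{2\alpha-\eta}\lesssim f_*(y)/f_*(x)\lesssim(y/x)^{2\alpha+\eta},\qquad0<x\le y\le\pi,\tag{A.1}
$$
and likewise for $g_*$ with $\kappa$. Assumption 1 implies $f\lesssim f_*$, $g\asymp g_*$ and $h\asymp h_*:=\theta f_*+g_*$.

Set $\varepsilon(\theta)=1$ for $\theta$ above a small threshold. Then $\theta f_*(\varepsilon)\asymp g_*(\varepsilon)$ for all $\theta\le1$. With $c:=\nu/2$, it follows that for $0<x\le\pi$,
$$
\phi(x)\lesssim\frac{\theta f_*(x)}{h_*(x)}\lesssim1\wedge\Big(\frac\varepsilon x\Big)^c,\qquad 1-\phi(x)\lesssim\frac{g_*(x)}{h_*(x)}\lesssim1\wedge\Big(\frac x\varepsilon\Big)^c.\tag{A.2}
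$$

Call an even weight $w$ *regular*, with constants $C_0\ge1$ and $0<b<1\le b'$, if
$$
C_0^{-1}\Big(\frac yx\Big)^{-b}\le\frac{w(y)}{w(x)}\le C_0\Big(\frac yx\Big)^{b'}\quad(0<x\le y\le\pi),\qquad\|\nabla_t\log w\|^2\le C_0|t|.\tag{A.3}
$$

**Lemma A.1.** *For $0<t\le\delta\le\pi/2$,*
$$
\int_\delta^{2\delta}|\nabla_t\log h|^2dx\lesssim t\,\omega(t/\delta),\qquad\int_\delta^{2\delta}|\nabla_t\phi|^2dx\lesssim\Big(\frac\delta\varepsilon\wedge\frac\varepsilon\delta\Big)^{2c}t\,\omega(t/\delta).\tag{A.4}
$$
*The weights $h^s$, for $s\in[0,1]$ and $\theta\in(0,1]$, are regular with common constants.*

*Proof.* On $[\delta,3\delta]$ we have $f\lesssim f_*(\delta)$, $g\asymp g_*(\delta)$ and $h\asymp h_*(\delta)$. Put $\psi=|\nabla_tf|/f_*(\delta)+|\nabla_tg|/g_*(\delta)$. On $[\delta,2\delta]$,
$$
|\nabla_t\log h|\lesssim\psi,\qquad|\nabla_t\phi|=\frac{\theta|g\nabla_tf-f\nabla_tg|}{h\,h(\cdot+t)}\lesssim\frac{\theta f_*g_*}{h_*^2}(\delta)\,\psi.
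$$
Now (A.4) follows from (2.2) and (A.2).

Choose $b\in((-2\alpha)\vee0,1)$ and $b'>1\vee2\kappa$. By (A.1), the first part of (A.3) holds for $f_*$ and $g_*$, and hence for $h$.

For the second part, let $0<t\le\pi/4$. Summing (A.4) over $\delta=2^{-j}\pi\ge t$, $j\ge1$, bounds the integral of $|\nabla_t\log h|^2$ over $[2t,\pi]$ by a multiple of $t$. By evenness, the same holds on $[-\pi,-3t]$. On $[-3t,2t]$ use $|\log h(x)-\log h(t)|\lesssim1+|\log(|x|/t)|$. This inequality also gives $\|\log h-\log h(1)\|\lesssim1$, which covers $t>\pi/4$. Finally, (A.3) passes from $h$ to $h^s$. ∎

**Lemma A.2.** *Let $S,N,S',N'$ be positive semidefinite, with $S+N$ and $S'+N'$ invertible and $\operatorname{rank}(S-S')+\operatorname{rank}(N-N')\le r$. Then, for all integers $k\ge1$,*
$$
\big|\operatorname{tr}([S(S+N)^{-1}]^k)-\operatorname{tr}([S'(S'+N')^{-1}]^k)\big|\le r.
$$

*Proof.* The eigenvalues of $S(S+N)^{-1}$ lie in $[0,1]$. The number exceeding $t$ equals the number of positive eigenvalues of $(1-t)S-tN$, and this changes by at most $r$. Integrate against $kt^{k-1}dt$ over $[0,1]$. ∎

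### A.2. Proofs of Theorem 1 and Proposition 1

For a weight $w$, let $p_0,p_1,\dots$ be the orthonormal polynomials in $L^2(w\,d\mu)$ with positive leading coefficients. Put
$$
k_w(x,y)=\sum_{j<n}p_j(e^{ix})\overline{p_j(e^{iy})},\qquad\mathcal K_w(x,y)=|k_w(x,y)|^2w(x)w(y),
$$
$$
C_w(\psi,\chi)=\frac12\iint(\psi(x)-\psi(y))(\chi(x)-\chi(y))\,\mathcal K_w(x,y)\,d\mu(x)\,d\mu(y).
$$
This is the covariance form for linear statistics of an orthogonal polynomial ensemble. Its small-scale limits are studied in random matrix theory; see Lambert [9] and Breuer and Ofner [2]. The next lemma deforms the weight to a constant, a familiar device in the theory of Toeplitz determinants.

**Lemma A.3.** *In the stationary model,*
$$
2\sigma^4(I_n-W_n)=\int_0^1C_{h^s}(\phi^2,\log h)\,ds-C_h(\phi,\phi).\tag{A.5}
$$

*Proof.* The matrix $T_n(w)^{-1}T_n(\psi w)$ represents multiplication by $\psi$ in $L^2(w\,d\mu)$, compressed to the polynomials of degree less than $n$. Since $\int\mathcal K_w(x,y)\,d\mu(y)=k_w(x,x)w(x)$,
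$$
C_w(\psi,\chi)=\operatorname{tr}[T_n(w)^{-1}T_n(\psi\chi w)]-\operatorname{tr}[T_n(w)^{-1}T_n(\psi w)T_n(w)^{-1}T_n(\chi w)].
$$
Let $F(s)=\operatorname{tr}[T_n(h^s)^{-1}T_n(\phi^2h^s)]$. By (2.1), $F(0)=2\sigma^4W_n$ and $F(1)=2\sigma^4I_n+C_h(\phi,\phi)$. Since $(1+h)|\log h|$ is integrable, we may differentiate, and $F'(s)=C_{h^s}(\phi^2,\log h)$. ∎

Part (i) of the next lemma is a case of the inequalities of Mastroianni and Totik [10] for doubling weights; we include a short proof. The idea of bounding orthogonal polynomials through an $L^2$ modulus of continuity goes back to Geronimus [7]. Standard facts on these polynomials are in [12, Chapters 1 and 2].

**Lemma A.4.** *Let $w$ be regular, $w_n(x)=w(|x|\vee n^{-1})$ and $\rho=w/w_n$. The following hold with constants depending only on $C_0,b,b'$.*

*(i) $|q(e^{ix})|^2w_n(x)\lesssim n\int|q|^2w\,d\mu$ for polynomials $q$ of degree at most $n$. In particular, $k_w(x,x)\lesssim n/w_n(x)$.*

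*(ii) $\mathcal K_w(x,y)\lesssim\rho(x)\rho(y)\,\big(n^2\wedge|e^{ix}-e^{iy}|^{-2}\big)$.*

*(iii) For intervals $I,I'\subset[-\pi,\pi]$ of length at least $\delta\ge1/n$,*
$$
\frac1{|I||I'|}\int_I\int_{I'}|e^{ix}-e^{iy}|^2\,\mathcal K_w(x,y)\,dy\,dx=2+O\big((n\delta)^{-1/2}\big).
$$

*Proof.* We have $\rho=1$ for $|x|\ge1/n$, and $(n|x|)^{b'}\lesssim\rho(x)\lesssim(n|x|)^{-b}$ otherwise. Thus $\|\log\rho\|^2\lesssim1/n$. By (A.3), for $|t|\le\pi$,
$$
\frac{w_n(x)}{w_n(x-t)}\lesssim(1+n|t|)^{b'},\qquad\|\nabla_t\log w_n\|^2\lesssim|t|+\frac1n.\tag{A.6}
$$

Fix an integer $M$ with $2M>b'+2$ and put $l=\lfloor n/M\rfloor+1$. Let $J$ be the Jackson kernel proportional to $(\sin(lt/2)/\sin(t/2))^{2M}$, normalized by $\int J\,d\mu=1$. It has degree at most $n$, and $J(t)\lesssim n(1+n|t|)^{-2M}$. From (A.6) we get $J*w_n\lesssim w_n$ and $J*(1/w_n)\lesssim1/w_n$. The product of the two convolutions is at least one by the Cauchy–Schwarz inequality. Hence
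$$
J*w_n\asymp w_n,\qquad S:=J*(1/w_n)\asymp1/w_n.
$$

(i) The trigonometric polynomial $P=|q|^2(J*w_n)\ge0$ has degree at most $2n$, so $\sup P\le5n\int P\,d\mu$. The set $\{|x|\le1/(4n)\}$ therefore carries at most the fraction $5/(4\pi)<1/2$ of $\int P\,d\mu$. Off this set, $w_n\asymp w$. Thus $\sup P\lesssim n\int|q|^2w\,d\mu$.

(ii) By (A.6), the inequality $|e^y-1|\le|y|(1\vee e^y)$ and Minkowski's inequality,
$$
\|Sw_n-1\|\lesssim\int J(t)(1+n|t|)^{b'}(|t|+1/n)^{1/2}d\mu(t)\lesssim n^{-1/2}.
$$
The function $Sw-1-\log(Sw)$ is $\lesssim(Sw_n-1)^2$ for $|x|\ge1/n$, and $\lesssim1+\rho+|\log\rho|$ elsewhere. Its integral is therefore $O(1/n)$.

By the Fejér–Riesz theorem, $S=|q_0|^2$ for a polynomial $q_0$ of degree at most $n$ that has no zeros in the closed disc and satisfies $q_0(0)>0$. Let $D$ be the outer function with $|D|^2=w$ and $D(0)>0$. Then
$$
\|Dq_0-1\|^2=\int Sw\,d\mu-2\exp\Big(\frac12\int\log(Sw)\,d\mu\Big)+1\le\int\big(Sw-1-\log(Sw)\big)d\mu\lesssim\frac1n.
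$$

The reversed polynomial $p_n^*(z)=z^n\overline{p_n(1/\bar z)}$ maximizes $\operatorname{Re}q(0)$ among polynomials of degree at most $n$ with $\|Dq\|=1$. So it minimizes $\|Dq-1\|$ among them. Comparing with $q_0/\|Dq_0\|$, we find that $E:=Dp_n^*$ satisfies
$$
\|E-1\|^2\lesssim1/n.\tag{A.7}
$$
Applying (i) to $p_n^*-q_0$ gives $|p_n^*|^2w_n\lesssim1$, that is, $|E|^2\lesssim\rho$.

The Christoffel–Darboux formula reads
$$
(1-e^{i(x-y)})k_w(x,y)=p_n^*(e^{ix})\overline{p_n^*(e^{iy})}-p_n(e^{ix})\overline{p_n(e^{iy})}.
$$
With $\Theta=D/\overline D$ and $G(x)=e^{inx}\Theta(x)\overline{E(x)}^2$, it yields
$$
|e^{ix}-e^{iy}|^2\mathcal K_w(x,y)=2|E(x)|^2|E(y)|^2-2\operatorname{Re}\big(G(x)\overline{G(y)}\big).\tag{A.8}
$$
The right side is $\lesssim\rho(x)\rho(y)$. The bound $n^2\rho(x)\rho(y)$ follows from (i) and $|k_w(x,y)|^2\le k_w(x,x)k_w(y,y)$.

(iii) Let $|I|\ge1/n$. By (A.7), $\int_I|E^2-1|\,dx\lesssim(|I|/n)^{1/2}$. The argument of $\Theta$ is the conjugate function of $\log w$. Conjugation is an $L^2$ contraction that commutes with translations, so $\|\nabla_t\Theta\|^2\le C_0|t|$. Shifting by $\pi/n$ gives
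$$
2\Big|\int_Ie^{inx}\Theta\,dx\Big|\le\frac{2\pi}n+\int_I|\nabla_{\pi/n}\Theta|\,dx\lesssim(|I|/n)^{1/2}.
$$
Hence the means of $|E|^2-1$ and of $G$ over $I$ are $O((n|I|)^{-1/2})$. Now integrate (A.8). ∎

Part (ii) has a scale-invariant consequence that does not involve $n$:
$$
\mathcal K_w(x,y)\lesssim\frac{|y/x|^b}{(|y|-|x|)^2},\qquad0<|x|<|y|\le\pi.\tag{A.9}
$$
Indeed, if $|y|\ge1/n$, then $\rho(x)\rho(y)\lesssim|y/x|^b$ and $|e^{ix}-e^{iy}|\gtrsim|y|-|x|$. If $|y|<1/n$, then
$$
\mathcal K_w(x,y)\lesssim n^2\rho(x)\rho(y)\lesssim|y/x|^b(n|y|)^{2-2b}y^{-2}.\tag{A.10}
$$

By the uniform convergence theorem for regularly varying functions, as $\theta\to0$,
$$
\phi(\varepsilon x)\to\Phi(x):=\frac1{1+|x|^\nu},\qquad\log\frac{h(\varepsilon x)}{g(\varepsilon)}\to\Lambda(x):=\log(|x|^{2\alpha}+|x|^{2\kappa}),\tag{A.11}
$$
locally uniformly on $\mathbb R\setminus\{0\}$.

**Lemma A.5.** *Let $s\in[0,1]$, $\theta\to0$ and $n\varepsilon\to L\in[0,\infty]$. On compact subsets of $\{xy\ne0,\ |x|\ne|y|\}$, the functions $\varepsilon^2\mathcal K_{h^s}(\varepsilon x,\varepsilon y)$ are bounded, uniformly in $s$, and converge weak-$*$ in $L^\infty$. The limit depends only on $\alpha,\kappa,s,L$. It equals $0$ if $L=0$ and $2(x-y)^{-2}$ if $L=\infty$.*

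*Proof.* Boundedness follows from (A.9), and the case $L=0$ from (A.10). The case $L=\infty$ follows from Lemma A.4(iii), because step functions are dense in $L^1$.

Let $0<L<\infty$. Use the weight $w=(h/g(\varepsilon))^s$, which has the same $\mathcal K_w$ as $h^s$. The functions $V_n(x)=w(\varepsilon x)\mathbf 1_{|x|\le\pi/\varepsilon}$ converge to $V=e^{s\Lambda}$ off the origin, and $V_n\lesssim|x|^{-b}+|x|^{b'}$.

Let $\mathcal H$ consist of the continuous functions in $L^2(V\,dx)$ that have polynomial growth and Fourier spectrum in $[0,L]$. Let $\mathcal H_0$ consist of the Schwartz functions whose spectrum is a compact subset of $(0,L)$. Then $\mathcal H_0$ is dense in $\mathcal H$. To see this, take a Schwartz function $\psi$ with $\psi(0)=1$ and compact spectrum in $(0,1)$. Approximate $F\in\mathcal H$ by $F(rx)\psi(\eta x)$, letting first $\eta\downarrow0$ and then $r\uparrow1$. The last step is valid because dilations are strongly continuous on $L^2(V\,dx)$.

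Fix $y$ and let $F_n(x)=\frac\varepsilon{2\pi}k_w(\varepsilon x,\varepsilon y)$. By Lemma A.4(i) and periodicity, $|F_n(x)|^2\lesssim1+|x|$ on $\mathbb R$ and $\int|F_n|^2V_n\,dx=F_n(y)\lesssim1$. The spectrum of $F_n$ lies in $[0,n\varepsilon]$. Hence $F_n$ is reproduced by convolution with a fixed Schwartz function, and the derivatives $F_n'$ are locally bounded. Every subsequence thus has a further subsequence that converges locally uniformly, and its limit $F$ belongs to $\mathcal H$.

For $G\in\mathcal H_0$, the periodization $G_n=\sum_jG(\cdot+2\pi j/\varepsilon)$ is eventually a polynomial in $e^{i\varepsilon x}$ of degree less than $n$, by Poisson summation. Therefore $G_n(y)=\int G_n\overline{F_n}V_n\,dx$. In $L^2(\mathbb R)$, $G_nV_n^{1/2}\to GV^{1/2}$ strongly and $F_nV_n^{1/2}\to FV^{1/2}$ weakly. Thus $G(y)=\int G\overline FV\,dx$ for all $G\in\mathcal H_0$, which determines $F$. It follows that $\varepsilon^2\mathcal K_w(\varepsilon x,\varepsilon y)$ converges pointwise to a limit depending only on $V$ and $L$. ∎

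*Proof of Theorem 1.* We bound the integrals in (A.5), pass to the limit, and evaluate the limit for $L=\infty$.

(I) By (A.9) and evenness, the double integrals in (A.5) are controlled by the integral over $0<x<y\le\pi$ of
$$
\Upsilon(x,y)=|\phi(x)-\phi(y)|\,\Big(|\phi(x)-\phi(y)|+\Big|\log\frac{h(x)}{h(y)}\Big|\Big)\frac{(y/x)^b}{(y-x)^2}.
$$
Where $y\ge3x/2$, substitute $x=\varepsilon e^u$ and $y=\varepsilon e^{u+v}$. By (A.2) and (A.3),
$$
\Upsilon\,dx\,dy\lesssim\big(1\wedge e^{-cu}\wedge e^{c(u+v)}\big)(1+v)e^{-(1-b)v}\,du\,dv.\tag{A.12}
$$
The first factor integrates over $u$ to $v+2/c$, so the right side is integrable.

Where $y=x+t<3x/2$, split according to $x\in[\delta,2\delta]$ with $\delta=2^{-j}\pi$, $j\ge1$. Then $t\le\delta$. For $0<\eta\le1$, (A.4) and the Cauchy–Schwarz inequality give
$$
\int_0^{\eta\delta}\int_\delta^{2\delta}\Upsilon(x,x+t)\,dx\,dt\lesssim\Big(\frac\delta\varepsilon\wedge\frac\varepsilon\delta\Big)^c\int_0^\eta\omega(r)\frac{dr}r.\tag{A.13}
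$$
Taking $\eta=1$ and summing over $j$ proves the first claim of (i). The second follows from Lemma A.2.

(II) Let $\Omega_N=\{N^{-1}\le|x|,|y|\le N,\ ||x|-|y||\ge N^{-2}\}$. The contribution to (A.5) from outside $\varepsilon\Omega_N$ tends to zero as $N\to\infty$, uniformly in $n$ and $\theta$. For $y\ge3x/2$ this follows from (A.12). Any other point outside $\varepsilon\Omega_N$ has $\delta/\varepsilon\notin[1/N,N/3]$ or $t\le2\delta/N$, so (A.13) applies.

Now let $\theta\to0$ and $n\varepsilon\to L$. By (A.11), Lemma A.5 and dominated convergence in $s$, the contribution of $\varepsilon\Omega_N$ converges for each $N$. Therefore (A.5) has a limit $2\mathcal R(L)$, which depends only on $\alpha,\kappa,L$.

If $L_j\to L$ in $[0,\infty]$, we can choose $(n_j,\theta_j)$ with $\theta_j\to0$, $n_j\varepsilon(\theta_j)\to L$ and $\sigma^4(I_{n_j}-W_{n_j})-\mathcal R(L_j)\to0$. Hence $\mathcal R$ is continuous. Uniformity in $n$ follows from the compactness of $[0,\infty]$. Lemma A.5 gives $\mathcal R(0)=0$.

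(III) For $L=\infty$ we have obtained the absolutely convergent integral
$$
2\mathcal R(\infty)=\frac1{4\pi^2}\iint_{\mathbb R^2}\frac{(\Phi^2(x)-\Phi^2(y))(\Lambda(x)-\Lambda(y))-(\Phi(x)-\Phi(y))^2}{(x-y)^2}\,dx\,dy.
$$
Fold it onto $0<x<y$, substitute $x=e^u$ and $y=e^{u+v}$, and regard $\Phi$ and $\Lambda$ as functions of $u$. Since $xy[(x-y)^{-2}+(x+y)^{-2}]=\cosh v/\sinh^2v$,
$$
2\mathcal R(\infty)=\frac1{\pi^2}\int_0^\infty\frac{\cosh v}{\sinh^2v}\int_{\mathbb R}\big[\nabla_v(\Phi^2)\,\nabla_v\Lambda-(\nabla_v\Phi)^2\big]\,du\,dv.
$$

We have $\Lambda'=2\kappa-\nu\Phi$ and $\Phi^2=\Phi+\Phi'/\nu$. Put $A=\nabla_v\Lambda$ and $P=\nabla_v\Phi=-A'/\nu$. The inner integrand is then an exact derivative:
$$
\Big(P+\frac{P'}\nu\Big)A-P^2=\frac1\nu\Big(PA-\frac{A^2}2\Big)'.
$$
Here $P(\pm\infty)=0$, $A(-\infty)=2\alpha v$ and $A(+\infty)=2\kappa v$. So the inner integral equals $-(\alpha+\kappa)v^2$. Finally,
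$$
\int_0^\infty\frac{v^2\cosh v}{\sinh^2v}\,dv=2\int_0^\infty\frac{v\,dv}{\sinh v}=\frac{\pi^2}2,
$$
which gives $\mathcal R(\infty)=-(\alpha+\kappa)/4$. ∎

*Proof of Proposition 1.* The function $\log h-\log(\theta+g)$ is bounded and of bounded variation, uniformly in $\theta$. Applying Lemma A.1 to $\theta+g$, we see that the weights $w=h^s$ are regular with common constants.

For large $n$ we have $C_w(f,f)\asymp\log n$, with constants independent of $\theta$ and $s$. The upper bound follows from Lemma A.4(ii). For the lower bound, apply Lemma A.4(iii) to $[1-2\delta,1-\delta]\times[1+\delta,1+2\delta]$ for dyadic $\delta\in[C/n,1/4]$, with $C$ large.

Fix $\theta$. Each of $\phi$, $\phi^2$ and $\log h$ is a multiple of $f$ plus a Lipschitz function, and the multiples are of order $\theta$, $\theta^2$ and $\theta$. By Lemma A.4(ii), $C_w$ stays bounded in $n$ when one argument is Lipschitz and the other is Lipschitz or equal to $f$. The identity (A.5) remains valid and gives
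$$
2\sigma^4(I_n-W_n)\le(C_1\theta^3-C_2\theta^2)\log n+O_\theta(1),
$$
with $C_1,C_2>0$ independent of $\theta$. ∎

### A.3. Proof of Theorem 2

After dividing the data by $\tau$, we may assume $\tau=1$. Throughout this subsection, $\theta\to0$ and $n\varepsilon\to\infty$.

Identify vectors with polynomials. Let $A:\mathbb R^n\to\mathbb R^{n+K}$ be multiplication by $(1-z)^K$. Then $\mathbf Y=A^t\xi$ and $A^tA=T_n(g)$. For $p=(p_-,p_+)\in\mathbb R^{2K}$, put $\iota p=p_-(z)+z^{n+K-1}p_+(1/z)$. With $B=B_-\oplus B_+$,
$$
\operatorname{Cov}(\mathbf Z)=T_n(h)+A^t\iota(B-\mathrm{id})\iota^tA.
$$
Define the $2K\times2K$ matrix $M=\mathrm{id}-\iota^tAT_n(h)^{-1}A^t\iota$. Sylvester's determinant identity gives
$$
\frac{\det\operatorname{Cov}(\mathbf Z)}{\det T_n(h)}=\det\big(B(\mathrm{id}-M)+M\big).\tag{A.14}
$$
Completing the square gives, with $\varrho=\theta f/g$,
$$
p^tMp=\min_{\deg v<n}\int\big(|\iota p-Av|^2+\varrho\,|Av|^2\big)\,d\mu.\tag{A.15}
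$$
The minimum is the same over real and over complex $v$.

**Lemma A.6.** *For real polynomials $a_\pm$ of degree less than $K$, let $p_\pm(z)=a_\pm((1-z)/\varepsilon)$. Then $2\pi\varepsilon^{-1}p^tMp\to Q(a_-)+Q(a_+)$, where $Q$ is a positive definite quadratic form depending only on $\alpha$ and $K$.*

*Proof.* We pass to the limit in (A.15) by matching upper and lower bounds, as in $\Gamma$-convergence.

Put $z=e^{i\varepsilon x}$ and $s=(1-z)/\varepsilon$. For $|x|\le\pi/\varepsilon$ we have $\operatorname{Re}s\ge0$, $|s|\asymp|x|$ and $s\to-ix$. Also, $\varrho(\varepsilon x)\to|x|^{-\nu}$ locally uniformly off the origin, and (A.1) gives $\varrho(\varepsilon x)\lesssim|x|^{-\nu}(|x|^\eta+|x|^{-\eta})$.

Let $H^2$ be the Hardy space of the right half-plane, with boundary values taken at $-ix$. Define
$$
Q(a)=\inf_{U\in H^2}\int_{\mathbb R}\big(|U|^2+|x|^{-\nu}|a-U|^2\big)\,dx.
$$
Pointwise minimization shows that $Q(a)\ge\int|a|^2(1+|x|^\nu)^{-1}dx>0$ for $a\ne0$.

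The integral in (A.15), multiplied by $2\pi/\varepsilon$, is the squared norm in $L^2(\mathbb R;\mathbb C^2)$ of
$$
F_n(x)=\mathbf 1_{|x|\le\pi/\varepsilon}\,\big((\iota p-Av)(z),\ \varrho^{1/2}(\varepsilon x)\,(Av)(z)\big).
$$
Let $(\mathcal JF)(x)=e^{i(n+K-1)\varepsilon x}F(-x)$. This unitary involution tends weakly to zero by the Riemann–Lebesgue lemma. Exchanging $p_-$ and $p_+$, and replacing $v$ by $(-1)^Kz^{n-1}v(1/z)$, turns $F_n$ into $\mathcal JF_n$.

*Upper bound.* Call a linear combination $R$ of the functions $(1+s)^{-j}$, $j\ge1$, admissible for $a$ if $a-R=O(s^K)$ at $0$. One such function is $R_0=q(s)(1+s)^{-K}$, where $q$ is the Taylor polynomial of degree $K-1$ of $a(s)(1+s)^K$. Every admissible $R$ satisfies
$$
|a-R|\lesssim|s|^K/|1+s|\qquad(\operatorname{Re}s\ge0).\tag{A.16}
$$
Since $2K-\nu=2\alpha\in(-1,1)$, it gives a finite value in the definition of $Q(a)$.

The infimum may be restricted to admissible $R$. Indeed, let $O(s)=((1+s)/s)^{\nu/2}$, an outer function with $|O|^2\asymp1+|x|^{-\nu}$. If $U$ gives a finite value, then $O(U-R_0)\in H^2$ by Smirnov's theorem. The function $Os^K(1+s)^{-K-1}=s^\alpha(1+s)^{-\alpha-1}$ is outer and belongs to $H^2$. By Beurling's theorem, its products with polynomials in $(1+s)^{-1}$ are dense in $H^2$. (For both theorems see [6, Chapter II].) Dividing by $O$ and adding $R_0$ gives admissible approximations of $U$.

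Fix an admissible $R$ whose pole has order at most $j\ge1$. Put $l=\lfloor n/(jK)\rfloor$ and
$$
\chi(z)=\frac1l\sum_{k<l}\Big(\frac z{1+\varepsilon}\Big)^k,\qquad v(z)=\frac{a(s)-R(s)}{(1-z)^K}\,\big(1-\chi^K(z)\big)^j.
$$
Since $\chi(1+\varepsilon)=1$, the pole of $R$ cancels, and $v$ is a polynomial of degree less than $n$. On the circle, $|\chi|\lesssim(n\varepsilon|1+s|)^{-1}$. With (A.16), this gives, uniformly in $x$,
$$
Av=(a-R)(1+o(1)),\qquad a-Av=R+o(1)\,|1+s|^{-1}.
$$
For $(a_-,a_+)=(a,0)$, dominated convergence now yields $F_n\to(R,|x|^{-\nu/2}(a-R))$ in $L^2$. In general, add this construction for $a_-$ to the reflected construction for $a_+$. The cross term vanishes in the limit because $\mathcal J\to0$ weakly. Hence $\limsup2\pi\varepsilon^{-1}p^tMp\le Q(a_-)+Q(a_+)$.

*Lower bound.* Let $v$ be the minimizer, so that $F_n$ is bounded in $L^2$. Pass to a subsequence that attains $\liminf\|F_n\|_{L^2}$ and along which $F_n\to F_-=(U_-,V_-)$ and $\mathcal JF_n\to F_+=(U_+,V_+)$ weakly.

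By analyticity, $\int(\iota p-Av)\,z(1+s)^{-j}d\mu=0$ for $j\ge1$. In the limit, $\int U_-(1-ix)^{-j}dx=0$. The functions $(1+s)^{-j}$ span a dense subspace of $H^2$, so $U_-$ is orthogonal to $\overline{H^2}$. That is, $U_-\in H^2$.

On compact sets, $\iota p$ converges weakly to $a_-(-ix)$. Hence $V_-=|x|^{-\nu/2}(a_--U_-)$, and $\|F_-\|_{L^2}^2\ge Q(a_-)$. In the same way, $\|F_+\|_{L^2}^2\ge Q(a_+)$. Expanding $\|F_n-F_--\mathcal JF_+\|_{L^2}^2\ge0$ gives
$$
\liminf\|F_n\|_{L^2}^2\ge\|F_-\|_{L^2}^2+\|F_+\|_{L^2}^2\ge Q(a_-)+Q(a_+).
$$
This proves the convergence. As a pointwise limit of quadratic forms, $Q$ is a quadratic form. ∎

*Proof of Theorem 2.* (I) We first evaluate (A.14). Lemma A.6 shows that $M\to0$ and that $M$ is eventually positive definite. Let $M'=M(\mathrm{id}-M)^{-1}$, so that $M\le M'\le(1+o(1))M$. The right side of (A.14) equals $\det(B+M')(1+o(1))$.

Split $\mathbb R^{2K}=\ker B\oplus\operatorname{ran}B$, with block indices $0$ and $1$. The Schur complement of $M'_{00}$ in $M'$ lies between $0$ and $M'_{11}\to0$. Therefore
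$$
\det(B+M')\sim\det(B_{11})\det(M_{00}),
$$
where empty determinants equal one.

The space $\ker B_\pm$ has a basis $(q_j)_{j\in J(B_\pm)}$ in which $q_j$ is $(1-z)^j$ plus higher powers of $1-z$. As a polynomial in $s$, $\varepsilon^{-j}q_j$ tends to $s^j$. By Lemma A.6, the matrix of the form $M$ in the vectors $\varepsilon^{-j-1/2}q_j$ has a positive definite limit. Consequently,
$$
\frac{\det\operatorname{Cov}(\mathbf Z)}{\det T_n(h)}\sim C\,\varepsilon^m,\qquad C=C(\alpha,K,B)>0.\tag{A.17}
$$

(II) For $t>0$ let
$$
\Gamma_n(t)=\log\det\big(t\theta T_n(f)+\operatorname{Cov}(\mathbf Y)\big)-\log\det T_n(t\theta f+g).
$$
Apply (A.17) to $t\theta$ and to $\theta$. Since $\varepsilon(t\theta)/\varepsilon(\theta)\to t^{1/\nu}$, we get $\Gamma_n(t)-\Gamma_n(1)\to(m/\nu)\log t$.

By Lemma A.2, $|\Gamma_n'''(t)|\le4Kt^{-3}$. The second difference quotients at $1$ therefore approximate $\Gamma_n''(1)$ uniformly in $n$, and $-\Gamma_n''(1)\to m/\nu$. By (2.1), $-\Gamma_n''(1)$ is the difference between $2\sigma^4I_n$ and its value for stationary noise. Theorem 1 now gives
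$$
\sigma^4(I_n-W_n)\to\frac m{4(K-\alpha)}-\frac{K+\alpha}4=\frac{\alpha^2-K^2+m}{4(K-\alpha)}.
$$

(III) It remains to compute $m$ for $(\Delta\Delta^t)^K$. The other case follows by reversing time.

Let $\mathcal S_0$ be the space of functions on $\mathbb Z$ that are even about $1/2$ and odd about $n+1$. Let $\mathcal S_1$ be the space of functions on $\mathbb Z+1/2$ that are odd about $1/2$ and even about $n+1$. Use as coordinates the values at $1,\dots,n$ and at $3/2,\dots,n+1/2$, respectively. The centered difference $\partial$ acts as $\Delta$ from $\mathcal S_1$ to $\mathcal S_0$, and as $-\Delta^t$ from $\mathcal S_0$ to $\mathcal S_1$. Thus $\mathbf Y$ has the law of $\partial^K\xi$, where $\xi\in\mathcal S_{K\bmod2}$ has independent standard normal coordinates.

This involves $\xi$ at the $n+K$ points $1-K/2,\dots,n+K/2$. The first $K$ values form a vector with parity $(-1)^K$ under reversal. The last $K-1$ values form a vector with parity $(-1)^{K-1}$. There are no other relations, so Assumption 2 holds for $n\ge K$.

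It follows that $\ker B_-$ and $\ker B_+$ consist of the polynomials of degree at most $d$ with $z^dq(1/z)=(-1)^dq(z)$, for $d=K-1$ and $d=K-2$ respectively. Such a space has the basis $(1-z)^j(1+z)^{d-j}$, where $0\le j\le d$ and $j\equiv d\pmod2$. Hence $J(B_-)$ and $J(B_+)$ partition $\{0,\dots,K-1\}$, and $m=\sum_{j<K}(2j+1)=K^2$. ∎

### A.4. Proofs of the corollaries

Each of the three cases of [11, Theorem 2] implies the corresponding case of the next lemma. The assumed properties of $f$ are established in [11], where they form part of condition (i) of Theorem 4.

**Lemma A.7.** *Let $|\alpha|<1/2$ and let $\ell$ be slowly varying. Assume that $|\gamma_k|\sim k^{-2\alpha-1}\ell(k)$, that $f(\lambda)\sim C\lambda^{2\alpha}\ell(1/\lambda)$ with $C>0$, and that $f$ is bounded on every $[\delta,\pi]$. Then $f\in\mathcal F_\alpha$ in each of the following cases:*

1. *$\alpha>0$;*
2. *$-1/4<\alpha<0$ and $\sum_{k=J}^{2J-1}|\gamma_{k+1}-\gamma_k|\lesssim|\gamma_J|$ for large $J$;*
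3. *$\alpha<0$ and $|\gamma_{k+1}-\gamma_k|\lesssim|\gamma_k|/k$.*

*Proof.* Let $\bar\gamma_k=f_*(1/k)/k$, $N=\lceil1/\delta\rceil$ and $r=t/\delta\asymp Nt$. Then $|\gamma_k|\lesssim\bar\gamma_k$ and $\bar\gamma_N\asymp\delta f_*(\delta)$. We show that, for small $\eta>0$,
$$
\int_\delta^{2\delta}|\nabla_tf|^2dx\lesssim\delta f_*^2(\delta)\,r^{1+\eta}.
$$
This is (2.2) with $\omega(r)=Cr^\eta$. All sums below are estimated with (A.1), and we use $|e^{ikt}-1|\le2|kt|^{(1+\eta)/2}$.

In case 1, the part of the Fourier series with $|k|\le N$ has derivative $\lesssim\sum_{k\le N}k\bar\gamma_k\lesssim f_*(\delta)/\delta$. By Parseval's identity, the rest contributes $\lesssim\sum_{k>N}(kt)^{1+\eta}\bar\gamma_k^2\lesssim N\bar\gamma_N^2r^{1+\eta}$, provided $\eta<4\alpha$.

In cases 2 and 3, let $F=(1-e^{i\lambda})f$. Its Fourier coefficients $d_k=\gamma_k-\gamma_{k-1}$ satisfy $\sum_{J\le|k|<2J}|d_k|\lesssim\bar\gamma_J$. On $[\delta,2\delta]$ we have $|\nabla_tf|\lesssim\delta^{-1}|\nabla_tF|+rf_*(\delta)$. So it suffices to show that $\int_\delta^{2\delta}|\nabla_tF|^2dx\lesssim\delta\bar\gamma_N^2r^{1+\eta}$.

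Since $\alpha<0$, the frequencies $|k|\le N$ contribute at most $t\sum_{|k|\le N}|kd_k|\lesssim r\bar\gamma_N$ to $\sup|\nabla_tF|$. In case 2, the other frequencies contribute $\lesssim\sum_{|k|>N}|kt|^{(1+\eta)/2}|d_k|\lesssim r^{(1+\eta)/2}\bar\gamma_N$ to this supremum, provided $\eta<1+4\alpha$. In case 3, Parseval's identity bounds their squared $L^2$ norm by a multiple of $\sum_{k>N}(kt)^{1+\eta}\bar\gamma_k^2k^{-2}\lesssim N^{-1}\bar\gamma_N^2r^{1+\eta}$, provided $\eta<2+4\alpha$. ∎

*Proof of Corollary 1.* In (i) we have $n\varepsilon\to\infty$. Apply Theorem 2 if $K\ge1$ and Theorem 1 if $K=0$.

For (ii), write $N=\operatorname{Cov}(\mathbf Y)$, $\Sigma=\operatorname{Cov}(\mathbf Z)$ and $\Sigma_0=\theta T_n(f)+N$. Let $I_n^0$ be the information for the stationary signal. Since $2\sigma^4I_n=\|\mathrm{id}-N^{1/2}\Sigma^{-1}N^{1/2}\|_2^2$,
$$
\big|\sqrt{I_n}-\sqrt{I_n^0}\big|\lesssim\|P\|_2,\qquad P:=N^{1/2}(\Sigma_0^{-1}-\Sigma^{-1})N^{1/2}=G^tE(\mathrm{id}+E)^{-1}G,
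$$
where $G=\Sigma_0^{-1/2}N^{1/2}$ and $E=\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$. Both $P$ and $G$ have spectral norm at most one.

Split $P=P_1+P_2$ according to whether the eigenvalues $e_j$ of $E$ have modulus at most $1/2$ or not. Then $P_1$ has spectral norm at most one, and $\|P_1\|_2^2\le4\sum_{|e_j|\le1/2}e_j^2$. Thus $P_2$ has spectral norm at most two, and its rank is at most $\#\{j:|e_j|>1/2\}$. Hence $\|P\|_2^2\lesssim\sum_j1\wedge e_j^2$.

Let $d(u)$ be the number of eigenvalues of $\Sigma_0/\theta$ in $[0,u]$. Compressing $E$ to the span of the other eigenvectors changes it by a matrix of rank at most $2d(u)$ and leaves a Frobenius norm $O(1/u)$. Therefore $\|P\|_2^2\lesssim d(u)+u^{-2}$.

Fix $a>2\alpha\vee0$, so that $h/\theta\gtrsim|\lambda|^a$. Let $v$ be a unit eigenvector of $T_n(h/\theta)$ with eigenvalue at most $u$. By Markov's inequality, at least half of $\int|v|^2d\mu$ comes from $\{h/\theta\le2u\}$. Over an orthonormal system, $\sum|v|^2\le n$ pointwise. As $\Sigma_0-T_n(h)$ has rank at most $2K$, we obtain $d(u)\lesssim1+nu^{1/a}$. The choice $u=n^{-a/(2a+1)}$ gives $\|P\|_2^2\lesssim n^{1-1/(2a+1)}$.

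By (i), $I_n^0\sim W_n\gtrsim n\varepsilon=n^{1-\beta/(K-\alpha)+o(1)}$. The hypothesis allows us to choose $a$ with $\beta/(K-\alpha)<1/(2a+1)$. Then $\|P\|_2^2=o(I_n^0)$, which proves (ii). ∎

*Proof of Corollary 2.* The increments of (1.3) satisfy the hypotheses of Corollary 1(i) with $K=1$, $\beta=H$ and $\alpha=1/2-H$. Indeed, the spectral density of fractional Gaussian noise is $f=b_H|1-e^{i\lambda}|^2\sum_k|\lambda+2\pi k|^{-\nu}$, and $|f'|\lesssim f/\lambda$. This proves the first formula.

Write $\phi^2=\Psi(\varrho)$, where $\Psi(r)=r^2/(1+r)^2$ and
$$
\varrho=\theta f/g=\varrho_0+\varepsilon^\nu\big(z_0+O(\lambda^2)\big),\qquad\varrho_0=(\varepsilon/\lambda)^\nu,\quad z_0=2\zeta(\nu)(2\pi)^{-\nu}.
$$
We have $|\Psi''|\lesssim1$, $0\le\Psi'(r)\le2r$ and $1<\nu<3$. Expanding around $\varrho_0$ and extending the integrals to $(0,\infty)$ gives
$$
\int_0^\pi\phi^2d\lambda=\varepsilon\int_0^\infty\frac{dx}{(1+x^\nu)^2}+z_0\varepsilon^{1+\nu}\int_0^\infty\frac{2x^{2\nu}\,dx}{(1+x^\nu)^3}+O(\varepsilon^{2\nu}).
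$$
The two beta integrals equal $\pi(\nu-1)/(\nu^2\sin(\pi/\nu))$ and $\pi(\nu+1)/(\nu^3\sin(\pi/\nu))$. Multiply by $n/(2\pi)$ and note that $n\varepsilon^{2\nu}\asymp n^{1-4H}\to0$ for $H>1/4$. ∎
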